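# Information-Theoretic Limits of Guidance Schedule Optimization on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) schedules can be optimized toward a tilted reference distribution that balances consistency and coverage. It is not known how much of the reference's improvement over unguided sampling a schedule can guarantee. We determine this fraction exactly for centered Gaussian conditional and unconditional laws with exact scores and commuting covariances $I\preceq B\preceq A\preceq SI$. We allow every probability-flow rule that combines the two scores and the state with integrable scalar coefficients, which may be signed and may depend on the label and the trajectory. The worst-case fraction is an explicit number between $1/(2+\log S)$ and $4/\log S$. One constant weight attains it as the initial noise level grows, so adaptivity gives no worst-case advantage. The obstruction is a quantity that all such rules conserve. We also give two-label and jointly Gaussian models on which the attainable fraction of the label-averaged improvement is arbitrarily small. In contrast, the reverse SDE with one constant weight and large initial noise attains at least $3/4$ on the centered class, for every $S$.

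## 1 Introduction

Conditional diffusion models are usually sampled with classifier-free guidance (Ho & Salimans, 2022). A larger guidance weight makes samples agree better with the condition and moves them away from the data distribution. Many methods therefore vary the weight with the noise level (Kynkäänniemi et al., 2024) or learn it as a function of further inputs (Galashov et al., 2025; Azangulov et al., 2026).

Chen, Xu and Bu (2026) give this design problem a precise objective. They take $q^\lambda(x\mid y)\propto p_0(x)p_0(y\mid x)^\lambda$ as the ideal consistency–coverage trade-off and tune the schedule of the deterministic sampler to reduce its KL divergence from $q^\lambda$. Their learned schedules improve on constant guidance in experiments.

However, it is unclear how much of the gap to the reference this approach can close. Constant guidance is known to miss $q^\lambda$ (Bradley & Nakkiran, 2024; Chidambaram et al., 2024; Moufad et al., 2025), and Metzer et al. (2026) measure a gap to the frontier in trained models. These results leave open that a better optimizer, or a richer guidance rule, always removes most of the gap. We therefore ask:

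> ***What fraction of the optimal consistency–coverage gain can the best guidance rule guarantee?***

We answer this question for Gaussian data with exact scores. We construct models in which guidance cannot contract several groups of coordinates without contracting another group by the product of their factors. The reference requires a much milder contraction of that last group, so every rule must either overshoot there or do little elsewhere. Our contributions are as follows.

- **An exact minimax value.** For centered pairs with commuting covariances $I\preceq B\preceq A\preceq SI$, we compute the worst-case fraction achieved by the best scalar probability-flow rule, for all $\lambda>1$ and $S>1$. It lies between $1/(2+\log S)$ and $4/\log S$, and a constant weight attains it in the limit of large initial noise (Theorem 1).
- **Limits for the label-averaged objective.** The same ceiling holds in a model with two labels, one of them rare. For jointly Gaussian models with commuting covariances, we determine the worst-case order in $S$ up to a factor $\log\log S$ (Theorem 2). These ceilings also apply to Euler samplers with weights $w\ge1$ and steps that do not overshoot (Proposition 1).
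- **A way past the limit.** The reverse SDE with $w=(1+\lambda)/2$ and large initial noise attains at least $3/4$ on the centered class and $1/2$ on the jointly Gaussian class, whatever $S$ is (Theorem 3).

## 2 Preliminaries

### 2.1 Diffusion Models and Scalar Guidance Rules

We use the variance-exploding process with the noise variance $\tau=\sigma^2$ as time. Let $p_\tau$ and $p_\tau(\cdot\mid y)$ be the data laws convolved with $\mathcal N(0,\tau I)$, and let $s^{\rm un}_\tau$ and $s^{\rm con}_\tau$ be their scores. A **scalar guidance rule** chooses a finite $T$, draws $X_T\sim p_T$, and integrates

$$
\frac{dX_\tau}{d\tau}=-\frac12\Big(\alpha_\tau s^{\rm con}_\tau(X_\tau,y)+\beta_\tau s^{\rm un}_\tau(X_\tau)+\gamma_\tau X_\tau\Big)
\tag{1}
$$

down to $\tau=0$. The real coefficients may depend on the model, the label, the whole trajectory and extra randomness. We require only that they be integrable on $[0,T]$ almost surely.

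CFG is the case $(\alpha,\beta,\gamma)=(w,1-w,0)$, with guided score $s^w=ws^{\rm con}+(1-w)s^{\rm un}$. Thus (1) includes schedules, learned weights and feedback weights. It also includes the continuous-time form of projected guidance without momentum (Sadat et al., 2025).

### 2.2 Gain and Efficiency

Fix $\lambda>1$ and put $\theta=\lambda-1$. For a label $y$, write $P=p_0(\cdot\mid y)$ and $F(x)=\log p_0(y\mid x)$, so that $q^\lambda\propto Pe^{\theta F}$. The objective of Chen et al. (2026) is the label average of

$$
\mathcal L_y(q)=-\lambda\,\mathbb E_qF+\mathrm{KL}(q\,\|\,p_0).
$$

Up to a constant, $\mathcal L_y(q)$ equals $\mathrm{KL}(q\|q^\lambda)$. The improvement of an output law $q$ over exact conditional sampling, and the largest possible improvement, are therefore

$$
G_y(q)=G_y^*-\mathrm{KL}(q\|q^\lambda),\qquad
G_y^*=\mathrm{KL}(P\|q^\lambda)=\log\mathbb E_Pe^{\theta(F-\mathbb E_PF)}.
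\tag{2}
$$

We call $G_y(q)/G_y^*$ the **efficiency** and $\mathbb E_yG_y/\mathbb E_yG_y^*$ the **averaged efficiency**. Exact conditional sampling has efficiency $0$, and the reference has efficiency $1$.

### 2.3 How CFG Changes a Gaussian Distribution

Let $A\ne B$ be commuting matrices, of any dimension, with $I\preceq B\preceq A\preceq SI$. Write $L=\log S$. We consider two classes.

- A **centered pair** has $p_0=\mathcal N(0,A)$ and $P=\mathcal N(0,B)$. We denote this class by $\mathcal G_S$.
- A **jointly Gaussian model** has $Y\sim\mathcal N(0,A-B)$ and $X_0\mid Y\sim\mathcal N(Y,B)$.

Every centered pair is the label $y=0$ of a jointly Gaussian model. It is also one label of a two-label model (Appendix E.1).

Work in a common eigenbasis. For a coordinate with variances $b\le a$ and conditional mean $m$, set

$$
r=\frac ba,\quad u=1-r,\quad \ell=\log\frac ab,\quad v=\theta u,\quad \xi=\xi(\ell)=\log(1+v),\quad \Phi(z)=e^z-1-z .
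$$

The reference in this coordinate is $\mathcal N(m+D^*,be^{-\xi})$, where $D^*=\theta rm/(1+v)$. Hence

$$
2\,\mathrm{KL}\big(\mathcal N(m+D,bV)\,\|\,q^\lambda\big)=\Phi(\xi+\log V)+\frac{1+v}{b}(D-D^*)^2 .
\tag{3}
$$

The coordinate contributes $\Phi(\xi)$ to $2G^*$ in a centered pair. In a jointly Gaussian model it contributes $\Phi(\xi)+M$ to $2\mathbb E_yG_y^*$, where $M=\theta vr/(1+v)$.

Constant CFG with $w=1+c$ outputs variance $b\,r^c\big((a+T)/(b+T)\big)^w$, so

$$
V\to e^{-c\ell}\qquad(T\to\infty).
\tag{4}
$$

Thus CFG reduces the log-variance by $c\ell$, which is linear in $\ell$. The reference reduces it by $\xi(\ell)$, which is concave in $\ell$ and at most $\log\lambda$.

## 3 An Information-Theoretic Limit on Guidance

### 3.1 A Conservation Law

For $k\ge2$, put $\rho=S^{1/k}$. A **chain model** has $2k$ blocks of coordinates. On block $j$, the covariances are $B=b_jI$ and $A=a_jI$. Each block also has a sign $\epsilon_j$.

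| Blocks | $(b_j,a_j)$ | $\epsilon_j$ |
|---|---|---|
| short, $i=1,\dots,k$ | $(\rho^{i-1},\rho^i)$ | $+1$ |
| long | $(1,S)$ | $-1$ |
| neutral, $i=1,\dots,k-1$ | $(\rho^i,\rho^i)$ | $-1$ |

By inspection, every function $f$ satisfies

$$
\sum_j\epsilon_jf(b_j)=\sum_j\epsilon_jf(a_j)=0 .
\tag{5}
$$

For a centered pair, let $\tilde x_j$ be block $j$ of $x$. For a label of a jointly Gaussian model, let $\tilde x_j$ be its projection onto a hyperplane of the block orthogonal to the block's conditional mean. Let $d_j$ be the dimension of $\tilde x_j$, and define

$$
J(x)=\sum_j\epsilon_j\log\|\tilde x_j\|^2 .
$$

**Lemma 1.** *In a chain model, every scalar guidance rule satisfies $J(X_0)=J(X_T)$ almost surely. The law of $J(X_0)$ equals the law of $J$ under $P$.*

Guidance therefore cannot change the distribution of $J$. The reference does change it: the tilt lowers $J$ by $k\,\xi(L/k)-\xi(L)$, which tends to $\theta L-\xi(L)$ as $k\to\infty$.

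### 3.2 From the Conserved Quantity to the Objective

The next lemma turns this discrepancy into a KL bound. Let $H(z)=(1+z)\log(1+z)-z$.

**Lemma 2.** *Choose $\nu>0$ and weights $\omega_j>0$, with $\omega_j>1$ whenever $\epsilon_j=-1$. Suppose that $d_j\ge\nu\omega_j+2$ for all $j$. If $\mathbb E_qJ\ge\mathbb E_PJ-\Delta$, then*

$$
\frac2\nu\,\mathrm{KL}(q\|q^\lambda)\ \ge\ \sum_j\epsilon_j\xi_j-\sum_j\omega_jH(\epsilon_j/\omega_j)-\Delta .
\tag{6}
$$

The law $q$ need not be Gaussian, so the lemma applies to feedback rules. Both lemmas are proved in Appendix C.

### 3.3 The Exact Minimax Efficiency

Let $\kappa$ be the solution of

$$
(1-\kappa)^2\,\Phi\big(\xi(L)\big)=\Phi\big(\xi(L)-\kappa\theta L\big),\qquad \frac{\xi(L)}{\theta L}<\kappa<1 .
\tag{7}
$$

It exists and is unique: on this interval the left side decreases to $0$ and the right side increases from $0$. Define

$$
\eta^*(\lambda,S)=1-(1-\kappa)^2,\qquad w^*=1+\kappa\theta .
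$$

**Theorem 1.** *For all $\lambda>1$ and $S>1$,*

$$
\inf_{\mathcal G_S}\ \sup_{\text{scalar guidance rules}}\ \frac{G(q)}{G^*}=\eta^*(\lambda,S).
$$

*On every pair in $\mathcal G_S$, constant CFG with weight $w^*$ has efficiency at least $\eta^*$ in the limit $T\to\infty$. Moreover,*

$$
\frac1{2+\log S}\le\eta^*(\lambda,S)\le\frac4{\log S},
\qquad
\lim_{S\to\infty}\eta^*\log S=\frac{2s_\lambda}{\lambda-1},
$$

*where $s_\lambda$ is the positive root of $s=\lambda(1-e^{-s})$.*

The proof is given in Appendix D. The supremum is taken after the pair is revealed, whereas $w^*$ depends only on $\lambda$ and $S$. Full knowledge of the model and arbitrary feedback therefore add nothing to the worst-case guarantee. For example, $\eta^*(2,10^4)\approx0.29$.

**Remark.** As $\lambda\downarrow1$, (7) gives $\eta^*\to4R/(1+R)^2$ with $R=L/(1-1/S)$. This is the constant in Kantorovich's inequality.

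## 4 Averaged Objectives and Other Samplers

### 4.1 Averaging over Labels

We now return to the label-averaged objective. Each label may use its own rule.

**Theorem 2.** *Fix $\lambda>1$.*

*(a) For all $S>1$ and $\delta>0$, there is a two-label model with $p_0=\mathcal N(0,A)$ and $I\preceq A\preceq SI$ on which every scalar guidance rule has averaged efficiency at most $\eta^*(\lambda,S)+\delta$.*

*(b) For $S\ge e^3$, there is a jointly Gaussian model as in Section 2.3, of dimension $O_\lambda(\log^3S)$, on which every scalar guidance rule has averaged efficiency at most*

$$
\frac{144\lambda^2}{\lambda-1}\cdot\frac{\log\log S}{\log S}.
$$

*Conversely, one constant weight attains averaged efficiency at least $1/\big(4\lambda(10+\log S)\big)$ on every such model as $T\to\infty$.*

*(c) For every $\delta>0$, there is a mixture of two centered Gaussian classes in $\mathbb R^3$, with class variances in $\{1,\lambda/(\lambda-1)\}$, on which CFG with any integrable feedback weight has averaged efficiency at most $\delta$.*

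The proof is given in Appendix E. Parts (a) and (c) use a rare label, while the obstruction in (b) applies to every label. In (c) the two class covariances are not ordered. It shows that for general mixtures, bounded dimension and bounded condition number give no positive guarantee.

### 4.2 Discretization and Perturbation

**Proposition 1.** *(i) The upper bounds on efficiency in Theorem 1 and Theorem 2(a,b) also hold for samplers that start from $p_T$ and take finitely many Euler steps $X\leftarrow X+h\,s^w_\tau(X,y)$, where $h>0$, $w\ge1$ and $wh<1+\tau$. The weights may depend on the trajectory.*

*(ii) Fix $W,\delta>0$. There is a centered chain pair such that, after any sufficiently small perturbation of its block variances with $b_j\le a_j$, every CFG rule with $|w|\le W$ has efficiency at most $\eta^*+\delta$.*

The proof is given in Appendix F. Part (i) covers deterministic DDIM, for which $h=\sigma(\sigma-\sigma')$. Its step condition prevents a step from flipping the sign of a coordinate.

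### 4.3 The Stochastic Sampler

Injected noise breaks the conservation law. Consider the guided reverse SDE

$$
dX_\tau=-s^w_\tau(X_\tau,y)\,d\tau+d\bar W_\tau,\qquad X_T\sim p_T .
$$

**Theorem 3.** *Let $w=(1+\lambda)/2$ and $T\to\infty$. For all $\lambda>1$ and $S>1$, this sampler has efficiency at least $3/4$ on every pair in $\mathcal G_S$. It has averaged efficiency at least $1/2$ on every jointly Gaussian model of Section 2.3.*

The proof is given in Appendix G. On the hard pairs of Theorem 1, this untuned sampler outperforms every scalar probability-flow rule by a factor of order $\log S$.

## 5 Conclusion

On centered Gaussian pairs with ordered, commuting covariances, we determined the exact worst-case value of guidance optimization. It decays like $1/\log S$, and constant guidance already attains it. Learned schedules can help on particular data, but no optimizer or scalar parameterization can improve this guarantee. Changing the sampler can: the reverse SDE retains a constant fraction of the optimal gain on the same class.

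## Appendix A. Limitations

Our results concern exact scores and the KL objective, and make no claim about trained networks or FID. The positive guarantees assume commuting covariances. The exact value in Theorem 1 is approached as the dimension grows. Theorem 2(b) leaves a gap of $\log\log S$.

The class (1) excludes noise injection, momentum, coordinate-wise weights, resampling, and score evaluations away from the current state.

For unbounded weights, the ceiling relies on the coincidences among variances in (5). If all block variances of a centered pair are distinct, the functions $(b_j+\tau)^{-1}-(a_j+\tau)^{-1}$ are linearly independent, and a signed schedule can match every reference variance. Proposition 1(ii) shows that, near the hard pairs, this requires large weights.

## Appendix B. Additional Related Work

Gaussian solutions for constant guidance, such as (4) and the SDE formulas of Appendix G, are known in various forms (Bradley & Nakkiran, 2024; Moufad et al., 2025; Li et al., 2025; Ventura et al., 2026). The weight in Theorem 3 agrees with the correspondence $w\mapsto2w-1$ in Bradley and Nakkiran's predictor–corrector analysis. Jiang and Ma (2026) represent the law induced by a schedule as a path integral. Skreta et al. (2025) correct guidance by weighting and resampling.

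Metzer et al. (2026) use the Gibbs variational bound to identify a frontier for all output laws, and express the gap of the stochastic CFG sampler to it. Xu et al. (2026) prove a lower bound for fixed-strength plug-in guidance in an inverse problem. Zilberstein et al. (2026) observe that many guidance variants combine the two predictions and the state linearly. They also design a particular rule that preserves conditional density on Gaussian data.

To our knowledge, earlier work contains neither an invariant shared by all rules (1) nor a bound on the efficiency of the best such rule.

## Appendix C. Proofs of Lemmas 1 and 2

We use the Donsker–Varadhan inequality: if $\mathbb E_\pi e^f<\infty$ and the negative part of $f$ is $q$-integrable, then

$$
\mathrm{KL}(q\|\pi)\ge\mathbb E_qf-\log\mathbb E_\pi e^f .
$$

The remaining appendices also use these elementary bounds:

$$
\Phi(tz)\le t^2\Phi(z)\qquad(0\le t\le1,\ z\ge0),
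\tag{8}
$$

$$
\frac{v^2}{2(1+v)}\le\Phi(\xi)=v-\log(1+v)\le\min\Big\{\frac{v^2}2,\frac{v^2}{1+v}\Big\},
\tag{9}
$$

$$
1+\frac z2\le\frac z{1-e^{-z}}\le1+z\qquad(z>0).
\tag{10}
$$

**Proof of Lemma 1.** The projection defining $\tilde x_j$ removes the conditional mean. Hence (1) gives

$$
\frac{d\tilde X_j}{d\tau}=\frac12\Big(\frac{\alpha_\tau}{b_j+\tau}+\frac{\beta_\tau}{a_j+\tau}-\gamma_\tau\Big)\tilde X_j .
$$

The coefficient is integrable and $\tilde X_j\ne0$ at time $T$ almost surely, so $\tilde X_j$ never vanishes. By (5),

$$
\frac{dJ}{d\tau}=\sum_j\epsilon_j\Big(\frac{\alpha_\tau}{b_j+\tau}+\frac{\beta_\tau}{a_j+\tau}-\gamma_\tau\Big)=0 .
$$

The norms $\|\tilde x_j\|^2$ are independent with laws $(a_j+T)\chi^2_{d_j}$ under $p_T$, and independent with laws $b_j\chi^2_{d_j}$ under $P$. By (5) the scale factors cancel in $J$. In both cases $J$ has the law of $\sum_j\epsilon_j\log\chi^2_{d_j}$. ∎

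**Proof of Lemma 2.** Put $t_j=\epsilon_j\nu/2$ and $h_j=d_j/2$, and let $\psi$ be the digamma function. Under $q^\lambda$, the norms $\|\tilde x_j\|^2$ are independent with laws $b_je^{-\xi_j}\chi^2_{d_j}$. Therefore

$$
\mathbb E_P\log\|\tilde x_j\|^2=\log(2b_j)+\psi(h_j),\qquad
\mathbb E_{q^\lambda}\|\tilde x_j\|^{2t_j}=(2b_je^{-\xi_j})^{t_j}\frac{\Gamma(h_j+t_j)}{\Gamma(h_j)} .
$$

Donsker–Varadhan with $f=\nu J/2$ gives

$$
\mathrm{KL}(q\|q^\lambda)\ge\sum_j(t_j\xi_j-E_j)-\frac{\nu\Delta}2,
\qquad
E_j=\log\frac{\Gamma(h_j+t_j)}{\Gamma(h_j)}-t_j\psi(h_j).
$$

For $z>1$ we have $\psi'(z)=\sum_{i\ge0}(z+i)^{-2}\le1/(z-1)$. Also $h_j-1\ge\nu\omega_j/2$ and $\nu\omega_j/2+t_j>0$. Taylor's formula then gives

$$
E_j=t_j^2\int_0^1(1-s)\psi'(h_j+st_j)\,ds
\le t_j^2\int_0^1\frac{1-s}{\nu\omega_j/2+st_j}\,ds
=\frac{\nu\omega_j}2H(\epsilon_j/\omega_j).
$$

This proves (6). ∎

The identity $H(z)=z^2\int_0^1\frac{1-s}{1+sz}\,ds$ used in the last step also shows that $H(z)\le z^2$ for $z>-1$.

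## Appendix D. Proof of Theorem 1

Throughout this appendix, $c=\kappa\theta$.

### D.1 No rule exceeds $\eta^*$ in the worst case

Let $z=cL-\xi(L)$, which is positive by (7). Take the centered chain pair with $\nu=k$, dimensions $d_j=\lceil k\omega_j\rceil+2$, and weights

$$
\omega_{\rm short}=\frac{k}{(\theta-c)L},\qquad
\omega_{\rm long}=\omega=\frac1{1-e^{-z}},\qquad
\omega_{\rm neutral}=k^2 .
$$

Let $k\to\infty$. A short block has $\xi(L/k)=\theta L/k+O(k^{-2})$, and a neutral block has $\xi=0$. Since $\sum_j\Phi(\xi_j)$ stays bounded, the rounding of dimensions is negligible, and

$$
\frac2kG^*\ \longrightarrow\ \frac{\theta^2L}{2(\theta-c)}+\omega\,\Phi(\xi(L)).
\tag{11}
$$

By Lemma 1, the bound (6) holds with $\Delta=0$ for every rule. Its terms behave as follows.

- The sum $\sum_j\epsilon_j\xi_j$ tends to $\theta L-\xi(L)=(\theta-c)L+z$.
- The short blocks give $k\,\omega_{\rm short}H(1/\omega_{\rm short})\to(\theta-c)L/2$.
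- The long block gives $\omega H(-1/\omega)=1-\omega ze^{-z}$.
- The neutral blocks give at most $(k-1)/k^2\to0$.

Since $z+\omega ze^{-z}-1=\omega z-1=\omega\Phi(-z)$, we obtain

$$
\liminf_{k\to\infty}\ \inf_{\text{rules}}\ \frac2k\mathrm{KL}(q\|q^\lambda)\ \ge\ \frac{(\theta-c)L}2+\omega\,\Phi(-z).
$$

By (7) and $\theta-c=(1-\kappa)\theta$, the right side is exactly $(1-\kappa)^2$ times the limit in (11). By (2), the best efficiency on these pairs is at most $\eta^*+o(1)$.

### D.2 The constant weight attains $\eta^*$

Coordinates with $\ell=0$ contribute nothing. By (3) and (4), it suffices to prove

$$
Q(\ell):=\frac{\Phi(\xi(\ell)-c\ell)}{\Phi(\xi(\ell))}\le(1-\kappa)^2\qquad(0<\ell\le L).
\tag{12}
$$

Equation (7) says that $Q(L)=(1-\kappa)^2$.

*Case 1: $c\ell\le\xi(\ell)$.* Since $\xi(\ell)\le\theta\ell$, we have $0\le\xi-c\ell\le(1-\kappa)\xi$. Then (8) gives (12).

*Case 2: $c\ell>\xi(\ell)$.* The function $z(\ell)=c\ell-\xi(\ell)$ is convex and vanishes at $0$, so it stays positive on $[\ell,L]$. We claim that, on this interval, $Q$ has nonnegative derivative wherever $Q\le1$.

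Use $v=\theta(1-e^{-\ell})$ as the variable, with primes denoting derivatives in $v$. Set

$$
s=c\ell=-c\log(1-v/\theta),\qquad U=v-\log(1+v),\qquad N=\Phi(-z).
$$

Then $Q=N/U$ and $z=U+s-v$. Convexity of $s$ and $s(0)=0$ give $s'\ge s/v$, and hence $z'\ge U'+(z-U)/v$.

Put $t=U/(vU')$. Since $U'=v/(1+v)$, (9) gives $t\in[1/2,1]$. Where $Q\le1$ we have $U\ge N$, and always $z\ge N$. Therefore

$$
\frac{z'U}{U'}\ge(1-t)U+tz\ge\frac{N+z}2 .
$$

Now $N'=(1-e^{-z})z'$, so

$$
\frac{N'U}{U'}-N\ \ge\ (1-e^{-z})\frac{N+z}2-N=e^{-z}(\sinh z-z)\ \ge\ 0 .
$$

This proves the claim.

Suppose that $Q(\ell)>Q(L)$. Since $Q(L)<1$, there is a last point $\ell_1\in[\ell,L)$ at which $Q(\ell_1)=\min\{Q(\ell),1\}$. On $(\ell_1,L]$ we have $Q<1$, so $Q$ is nondecreasing there. Thus $Q(L)\ge Q(\ell_1)>Q(L)$, a contradiction. This proves (12).

### D.3 Estimates for $\eta^*$

Write $s=cL$, $\xi=\xi(L)$ and $v=\theta(1-1/S)$. Note that $\kappa\le\eta^*\le2\kappa$.

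By (7), $\Phi(\xi-s)<\Phi(\xi)$, which rearranges to $s/(1-e^{-s})<1+v$. Then (10) gives $s<2\theta$. Hence $\eta^*\le2s/(\theta L)<4/L$.

Next put $\varsigma=s/v$. By (10), $\varsigma\le\kappa(1+L)$. If $\varsigma\le1$, then

$$
\Phi(\xi-s)\le s-\xi\le\varsigma(v-\xi)=\varsigma\,\Phi(\xi),
$$

so $1-\eta^*\le\varsigma$. The last inequality is trivial when $\varsigma>1$. Thus $1-\eta^*\le\eta^*(1+L)$, which is the lower bound.

Finally, as $S\to\infty$, we have $\kappa\to0$ and $\xi\to\log\lambda$, while $\xi<s<2\theta$. By (7), every limit point of $s$ is positive and solves $\Phi(\log\lambda-s)=\Phi(\log\lambda)$, that is, $s=\lambda(1-e^{-s})$. Therefore $\eta^*L=(2-\kappa)s/\theta\to2s_\lambda/\theta$. ∎

## Appendix E. Proof of Theorem 2

### E.1 Two labels

By Appendix D.1, choose a pair $(A,B)$ on which every rule has efficiency at most $\eta^*+\delta/2$. For $0<\varepsilon<1$, let $X_0\sim\mathcal N(0,A)$, $Y\in\{0,1\}$, and

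$$
p_0(1\mid x)=\varepsilon\exp\!\big(-\tfrac12x^\top(B^{-1}-A^{-1})x\big).
$$

Then $p_0(\cdot\mid1)=\mathcal N(0,B)$ and $p(1)=\varepsilon\sqrt{\det B/\det A}$. The number $G_1^*>0$ does not depend on $\varepsilon$.

For label $0$, the function $F$ takes values in $[\log(1-\varepsilon),0]$. Hoeffding's lemma and (2) give $G_0^*\le\theta^2\log^2(1-\varepsilon)/8$. The averaged efficiency is therefore at most

$$
\eta^*+\frac\delta2+\frac{G_0^*}{p(1)G_1^*}=\eta^*+\frac\delta2+O(\varepsilon).
$$

Taking $\varepsilon$ small proves (a).

### E.2 Jointly Gaussian models

*Ceiling.* Let $k=\lfloor L/\log L\rfloor$. Then $2\le k\le L\le\rho$. Let $v$ and $\xi$ denote the short-block values, so $\theta/2\le v\le\theta$. Choose $\nu=k$ and

$$
\omega_{\rm short}=1/v,\qquad\omega_{\rm long}=2,\qquad\omega_{\rm neutral}=k .
$$

Give block $j$ dimension $n_j=\lceil k\omega_j\rceil+3$, so that $d_j=n_j-1$ meets the condition of Lemma 2. The total dimension is $O_\lambda(k^3)$.

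We have $\xi-H(v)/v=\Phi(\xi)/v$, $\xi(L)\le\theta$ and $H(z)\le z^2$. Lemmas 1 and 2 therefore give, for every label and every rule,

$$
\frac2k\mathrm{KL}(q\|q^\lambda)\ge\frac{k\Phi(\xi)}v-\theta-\frac32 .
$$

On the other hand, $\frac2k\mathbb E_yG_y^*=\sum_j\frac{n_j}k(\Phi(\xi_j)+M_j)$. Here $n_j/k\le\omega_j+4/k$ and $\Phi(\xi_j)+M_j\le2\theta$, and neutral blocks contribute zero. A short block has $M\le\theta v/\rho$. Hence

$$
\frac{k\Phi(\xi)}v\le\frac2k\mathbb E_yG_y^*\le\frac{k\Phi(\xi)}v+\frac{k\theta}\rho+4\theta+\frac{8\theta(k+1)}k\le\frac{k\Phi(\xi)}v+17\theta .
$$

It follows that $\frac2k\mathbb E_yG_y\le18\lambda$. By (9), $\Phi(\xi)/v\ge\theta/(4\lambda)$. The averaged efficiency is thus at most $72\lambda^2/(\theta k)$, and $k\ge L/(2\log L)$ gives the stated bound.

*Constant guidance.* Take $w=1+c$ with $c=\theta/(\lambda(10+L))$, and consider a coordinate with $a>b$. Define

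$$
\Pi(\tau)=\Big(\frac b{b+\tau}\Big)^{w/2}\Big(\frac{a+\tau}a\Big)^{c/2}.
$$

Solving the linear ODE gives the limiting mean shift

$$
D=\frac{cm}2\int_0^\infty\frac{\Pi(\tau)}{a+\tau}\,d\tau .
$$

The ratio of $\Pi(\tau)$ to $\sqrt{b/(b+\tau)}$ lies in $[r^{c/2},1]$, and

$$
\frac12\int_0^\infty\frac{d\tau}{(a+\tau)\sqrt{b+\tau}}=\frac{\arcsin\sqrt u}{\sqrt{au}} .
$$

Since $cL\le1$, we obtain $D=c\zeta m\sqrt r$ for some $\zeta\in[e^{-1/2},\pi/2]$ independent of $m$. Using $\mathbb Em^2=au$ in (3), twice the averaged gain from the mean is

$$
u\big(2c\theta\zeta\sqrt r-(1+v)c^2\zeta^2\big)\ge c\theta u\big(\sqrt r-\pi^2/40\big).
$$

Put $s=c\ell$. By (10), $cu\le s\le c(1+L)u\le v/\lambda$. Twice the gain from the variance is therefore

$$
(1+v)(1-e^{-s})-s\ge vs-\lambda s^2/2\ge c\theta u^2/2 .
$$

Since $u/2+\sqrt r\ge1/2$, the two gains sum to at least $c\theta u/4$. By (9), $\Phi(\xi)+M\le\theta^2u$. Summing over coordinates gives averaged efficiency at least $c/(4\theta)$. This proves (b).

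### E.3 Two Gaussian classes

Let $R=\lambda/\theta$ and write $x=(x',x_3)\in\mathbb R^2\times\mathbb R$. The classes are

$$
P_1=\mathcal N\big(0,\operatorname{diag}(1,1,R)\big),\qquad
P_0=\mathcal N\big(0,\operatorname{diag}(R,R,1)\big).
$$

Class $1$ has prior $\varepsilon\le1/2$. Put $o=\varepsilon/(1-\varepsilon)$ and $\Lambda=dP_1/dP_0$. Then

$$
\Lambda^\theta\propto\exp\!\Big(\frac{x_3^2-\|x'\|^2}{2R}\Big).
$$

The unconditional score is a posterior average of the two class scores. Hence any CFG field is an affine combination of the class scores. With $K(x)=\|x'\|^2x_3^2$, it follows that

$$
\frac d{d\tau}\log K(X_\tau)=\frac1{1+\tau}+\frac1{R+\tau},
$$

whatever the weight. Under either component of $p_T$, the variable $K/((1+T)(R+T))$ is a product of independent $\chi_2^2$ and $\chi_1^2$ variables. So $K(X_0)$ has the same law as $K$ under $P_1$.

Take $f=-\log(1+K)$, which is $P_1$-integrable. For label $1$ we have $e^F=o\Lambda/(1+o\Lambda)$. Donsker–Varadhan and (2) give

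$$
\begin{aligned}
G_1(q)&\le\log\mathbb E_{P_1}e^{\theta F+f}-\theta\,\mathbb E_{P_1}F-\mathbb E_{P_1}f\\
&\le\log\mathbb E_{P_1}[\Lambda^\theta e^f]-\theta\,\mathbb E_{P_1}\log\frac\Lambda{1+\Lambda}-\mathbb E_{P_1}f=:C_\lambda .
\end{aligned}
$$

This constant does not depend on $\varepsilon$. To see that it is finite, note that $\Lambda^\theta$ exactly cancels the Gaussian factor in $x_3$. Moreover,

$$
\int_{\mathbb R}\frac{dx_3}{1+\|x'\|^2x_3^2}=\frac\pi{\|x'\|},
$$

which is integrable against a Gaussian density on $\mathbb R^2$.

The same cancellation gives $\mathbb E_{P_1}\Lambda^\theta=\infty$. By monotone convergence,

$$
G_1^*\ge\log\mathbb E_{P_1}\Big(\frac\Lambda{1+o\Lambda}\Big)^\theta-\theta\,\mathbb E_{P_1}\log\Lambda\ \longrightarrow\ \infty\qquad(\varepsilon\to0).
$$

For label $0$ we have $F\le0$, so $G_0^*\le\theta\,\mathbb E_{P_0}\log(1+o\Lambda)\le\theta o$. The averaged efficiency is therefore at most $(C_\lambda+\theta)/G_1^*$, which tends to $0$. This proves (c). ∎

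## Appendix F. Proof of Proposition 1

*(i)* The ceilings use Lemma 1 only through the inequality $\mathbb E_qJ\ge\mathbb E_PJ$. It therefore suffices to show that an Euler step never decreases $J$.

Put $c=w-1\ge0$ and $g_i=1-h/(\rho^i+\tau)$. These numbers are positive and increasing in $i$. On a block with variances $(\rho^i,\rho^{i'})$, the step multiplies $\tilde x_j$ by

$$
wg_i-cg_{i'}=g_i\big(1-c(g_{i'}/g_i-1)\big).
$$

For the long block, this factor is at least $1-wh/(1+\tau)>0$.

Let $R_i=g_i/g_{i-1}\ge1$. Then $c\sum_i(R_i-1)\le c(\prod_iR_i-1)<1$, and consequently

$$
\prod_{i=1}^k\big(1-c(R_i-1)\big)\ge1-c\sum_{i=1}^k(R_i-1)\ge1-c\Big(\prod_{i=1}^kR_i-1\Big)>0 .
$$

The prefactors $g_i$ cancel in $J$ by (5). The change in $J$ is twice the logarithm of the ratio of the first expression to the third, so it is nonnegative.

*(ii)* Take a pair from Appendix D.1 for which (6) bounds the efficiency by $\eta^*+\delta/2$. Perturb each log-variance by at most $\varepsilon$. If $|\log(b'/b)|\le\varepsilon$, then

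$$
\int_0^\infty\Big|\frac1{b'+\tau}-\frac1{b+\tau}\Big|\,d\tau\le\varepsilon .
$$

The computation in Lemma 1 now gives

$$
|J(X_0)-J(X_T)|\le2k(2W+1)\varepsilon,\qquad|\mathbb E_{p_T}J-\mathbb E_PJ|\le4k\varepsilon .
$$

The proof of Lemma 2 does not use (5). So (6) holds for the perturbed pair with $\Delta=2k(2W+3)\varepsilon$. Both this bound and $G^*$ are continuous in the variances, which proves the claim for small $\varepsilon$. ∎

## Appendix G. Proof of Theorem 3

Let $c=\theta/2$ and $w=1+c$, and consider a coordinate with $a>b$. Coordinates with $a=b$ are sampled exactly in the limit.

The linear SDE has propagator $\Pi(\tau)^2$ from time $\tau$ to time $0$, with $\Pi$ as defined in Appendix E.2. Substituting $t=\tau/(b+\tau)$ gives $\Pi^2=(1-t)(1-ut)^c$. The contribution of the initial state vanishes as $T\to\infty$. The limiting output is $\mathcal N(m+D,bV)$, where

$$
V=\frac1b\int_0^\infty\Pi^4\,d\tau=\int_0^1(1-ut)^\theta\,dt=\frac{1-r^\lambda}{\lambda u},
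$$

$$
D=cm\int_0^\infty\frac{\Pi^2}{a+\tau}\,d\tau=\frac{mr(1-r^c)}u .
$$

*Variance.* The inequality $V(1+v)\ge1$ is equivalent to $r^\theta(1+v)\le1$, which holds because $r^\theta\le e^{-v}$. By (10),

$$
V\le\frac{1-e^{-v}}v\le\frac1{1+v/2}\le(1+v)^{-1/2}.
$$

Thus $0\le\xi+\log V\le\xi/2$, and (8) gives $\Phi(\xi+\log V)\le\Phi(\xi)/4$. Summing (3) over coordinates proves the bound $3/4$ for centered pairs.

*Mean.* We have $D=\varrho D^*$, where $\varrho=(1-r^c)(1+v)/v$. From $r^c\le e^{-v/2}$ and (10),

$$
\varrho\ge\frac{1+v}{2+v}\ge\frac12 .
$$

For an upper bound, put $z=c\ell$ and $f=(1-e^{-z})/z$. Convexity of the exponential gives $f\le(1+e^{-z})/2\le1$. Using $\ell/u\le1+\ell$,

$$
\varrho-1=\Big(\frac\ell{2u}-1\Big)f+(f-e^{-z})\le\frac{\max\{\ell-1,0\}}2+\frac12 .
$$

Hence $|\varrho-1|\le\max\{1,\ell\}/2$. By (3), twice the label-averaged KL in this coordinate is at most

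$$
\tfrac14\Phi(\xi)+\tfrac14M\max\{1,\ell^2\}.
$$

This is at most $(\Phi(\xi)+M)/2$ provided that $M(\ell^2-2)\le\Phi(\xi)$. By (9), $M/\Phi(\xi)\le2r/u=2/(e^\ell-1)$. It therefore suffices to check that $e^\ell+3\ge2\ell^2$. The exponential series and the AM–GM inequality give

$$
e^\ell+3\ge\Big(4+\frac{\ell^4}{24}\Big)+\Big(\ell+\frac{\ell^3}6\Big)+\frac{\ell^2}2\ge\Big(\frac4{\sqrt6}+\frac12\Big)\ell^2\ge2\ell^2 .
$$

Summing over coordinates proves the bound $1/2$. ∎
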